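# Does the Reality Check Work? Coverage Error of IDEAL Conditional Quantile Intervals with a Split-Sample Plug-in Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-sided IDEAL interval for a conditional quantile (Kaplan, 2012) has coverage probability error $O(n^{-2/(2+d)})$ with $d$ covariates and a suitable nonrandom bandwidth. In practice the bandwidth is estimated and then passed through an informal "reality check," which shrinks windows until none lies strictly inside another. We ask whether this check affects the order of the coverage error. We answer for a kernel pilot estimator computed from independent data, uniformly over Hölder classes of smoothness $s\in(2,4]$. For every $d$, every pilot bandwidth $n^{-\beta}$ with $0<\beta<1/(4+d)$, and every spacing of the grid on which the check is run, we determine whether the rate $n^{-2/(2+d)}$ survives and what replaces it otherwise.

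For $d=1$ and $s=4$, the unchecked bandwidth has worst-case under-coverage of order at least $n^{-4/9}$. The check restores $n^{-2/3}$ if and only if $\beta=1/9$ and the grid spacing is $O(n^{-2/9})$. In general, the rate is attainable without the check if and only if $s(d-2)\ge 2d$, and with it if and only if $s\ge 2+4/(d^2+3d-2)$. The check relies on the pilot's sampling noise: applied to the true bias coefficients, it can leave coverage tending to zero. A flatter version of the check, with a suitable pilot and grid, attains the rate for every $s\in(2,4]$ and every $d$.

## 1 Introduction

Higher-order theory for nonparametric confidence intervals usually treats the bandwidth as a known sequence, while users estimate it. When the promised coverage error is very small, even a rare failure of the bandwidth estimator can become the dominant error. This paper studies one such failure, and a practical safeguard against it.

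Kaplan (2012) constructs an interval for a conditional quantile by applying the fractional order statistic interval of Hutson (1999) to the observations in a window around the point of interest. The resulting IDEAL (interpolated duals of exact analytic L-statistics) interval has two-sided coverage probability error of order
$$r_n\equiv n^{-2/(2+d)}.$$
For $d=1$, the recommended bandwidth is proportional to $(n|\hat D|)^{-1/3}$, where $\hat D$ estimates the leading bias coefficient $D$. The theory there sets aside the case $D=0$. Yet $D$ is a continuous function of the point of interest, so it vanishes wherever the bias changes sign.

The simulation section of that paper adds a further step, called a reality check (Kaplan, 2012, §5.1). If one point's window reaches past both edges of another point's window, the larger one is shrunk. The step is justified by intuition and appears in no theorem. Does it change the order of the coverage error?

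We show that it does. Near a zero of $D$, the pilot estimate is occasionally almost exactly zero, and the window is then far too wide. For $d=1$ and smoothness four, these events cause under-coverage of order $n^{-4/9}$ at the best pilot bandwidth. To survive the check, a wide window needs the pilot's slope to be almost zero as well. With a fine enough grid, this second coincidence reduces the contribution of wide windows to order $n^{-2/3}$, which is exactly $r_n$. There is no slack in this case: less smoothness, any other pilot rate, or a coarser order of grid spacing loses the rate. Theorem 4 gives the general formula, with matching upper and lower bounds.

Our procedure differs from Kaplan's implementation in three ways. The pilot is a kernel estimator rather than a spline, it is computed from data independent of those used for the interval, and bandwidths are capped at a fixed constant. We make no claim about reusing one sample for both purposes.

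Earlier coverage results do not address this question. Goldman and Kaplan (2017, Thm. 6) obtain rates for nonrandom bandwidths. Fan and Liu (2016) prove first-order validity of related intervals, and Bugni et al. (2026) give finite-sample bounds for a given number of nearest neighbors. For mean regression, Calonico et al. (2022) give uniform coverage expansions for bandwidths equal to a well-behaved constant times a power of $n$. Neumann (1995) and Hall and Kang (2001) study the effect on inference of estimated bandwidths that concentrate around a nonrandom sequence, which ours need not do.

The instability of plug-in rules near zero curvature is well known (Brockmann et al., 1993; Armstrong and Kolesár, 2020), and Imbens and Kalyanaraman (2012) counter it by adding a regularization term to the denominator. The reality check itself is a Lipschitz envelope in the sense of McShane (1934), an operation also used to grade meshes (Persson, 2006). To our knowledge, neither the exact coverage cost of the instability nor the statistical effect of the envelope has been derived before.

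Section 2 gives a two-sided bound on the coverage lost to bias. Section 3 defines the procedure and states the assumptions. Section 4 contains the main result, and Section 5 gives two rules that need less smoothness. We abbreviate cumulative distribution function (CDF) and coverage probability error (CPE). CPE is actual minus nominal coverage, so under-coverage is $-\mathrm{CPE}$. We write $A_n\asymp B_n$ if the ratio is bounded away from zero and infinity. Positive constants $c$ and $C$ may change from line to line, but never depend on $n$, on the grid, or on the distribution within the stated class. The appendices contain the proofs.

## 2 Fractional order statistic intervals under bias

Fix $p,\alpha\in(0,1)$, and let $Y_{N:1}\le\dots\le Y_{N:N}$ be the order statistics of $N$ observations. For $r\in(0,N+1)$, let $\Psi(r)$ be the probability that a $\mathrm{Beta}(r,N+1-r)$ variable is at most $p$. Define $r_\ell$ and $r_h$ by
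$$\Psi(r_\ell)=1-\alpha/2,\qquad \Psi(r_h)=\alpha/2 .$$
For $r=j+\epsilon$ with $j$ an integer and $\epsilon\in[0,1)$, put $Y(r)=(1-\epsilon)Y_{N:j}+\epsilon Y_{N:j+1}$. Hutson's interval is
$$I=[Y(r_\ell),\,Y(r_h)].\tag{1}$$
For the finitely many $N$ at which an endpoint is undefined, any convention may be used.

Because our bandwidth will sometimes be much too large, we need a coverage bound that holds for any amount of bias.

**Lemma 1.** *Let the observations be iid with continuous CDF $H$, where $1/M\le H'\le M$ and $|H''|\le M$ on $[\xi-1,\xi+1]$. Put $\delta=H(\xi)-p$. There are $c,C>0$, depending only on $(p,\alpha,M)$, such that for all $N\ge0$,*
$$c\min\{1,N\delta^2\}-\frac{C}{N+1}\ \le\ 1-\alpha-P(\xi\in I)\ \le\ C\min\{1,N\delta^2\}+\frac{C}{N+1}.$$

At $\delta=0$ this is the known $O(N^{-1})$ accuracy (Goldman and Kaplan, 2017). The left inequality shows that bias can never produce more than $O(N^{-1})$ over-coverage. Hence a larger loss on rare events cannot be offset on the remaining events.

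## 3 Setup

Let $f_X$ be the density of $X\in\mathbb R^d$, let $F(y;x)$ be the CDF of $Y$ given $X=x$, and let $Q(x)$ be its $p$-quantile. The target is $\xi=Q(0)$. The norm $\|\cdot\|$ is either the Euclidean norm or the max-norm. With $\Delta$ denoting the Laplacian in $x$, define
$$u(x;y)=f_X(x)\,[F(y;x)-p],\qquad D(x)=\Delta u(x;y)\big|_{y=Q(x)},\qquad D=D(0).$$
For $d=1$ we have $D=f_XF_{xx}+2f_X'F_x$, the coefficient in Kaplan's bias and bandwidth formulas.

**Definition 1** (conditional interval)**.** For $h\in(0,1]$, let $C_h=\{x:\|x\|\le h\}$. The interval $I(h)$ is (1) computed from those $Y_i$ in the main sample with $X_i\in C_h$. For a possibly random $h$, let $\mathrm{CPE}(h)=P(\xi\in I(h))-(1-\alpha)$.

**Definition 2** (pilot)**.** Given a pilot sample $(X_i',Y_i')_{i\le n}$, a preliminary estimate $\hat q$ of $Q$, a kernel $K$, a smooth CDF $G$, and a pilot bandwidth $b$, let
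$$\hat D(x)=\frac1{nb^{d+2}}\sum_{i=1}^n(\Delta K)\Big(\frac{X_i'-x}{b}\Big)\Big[G\Big(\frac{\hat q(x)-Y_i'}{b}\Big)-p\Big].$$

**Definition 3** (plug-in bandwidth and reality check)**.** The plug-in bandwidth at $x$ is
$$\hat h(x)=\min\Big\{1,\ \Big(\frac{\gamma(x)}{n|\hat D(x)|}\Big)^{1/(2+d)}\Big\}.\tag{2}$$
For a spacing $g\in(0,\infty)$, which may depend on $n$, the grid is $\mathcal G=g\mathbb Z^d$. We also allow $g=0$, meaning $\mathcal G=\mathbb Q^d$, and $g=\infty$, meaning $\mathcal G=\{0\}$. The checked bandwidth at the origin is
$$h^*=\inf_{x\in\mathcal G}\{\hat h(x)+\|x\|\}.\tag{3}$$
Thus $g=\infty$ is the unchecked rule.

*Remark.* For $d=1$, Kaplan requires both window edges to be nondecreasing in the point of interest. This is equivalent to $|h(x)-h(x')|\le|x-x'|$ on the grid. The largest such function below $\hat h$ has value (3) at the origin. For $d>1$, (2) and (3) extend the same two ideas: balance the two terms of Lemma 1, and forbid strictly nested windows.

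Fix $s\in(2,4]$, put $a=\min\{p,1-p\}/3$, and fix $M\ge\max\{2^d,1/a\}$.

**Assumption A1.** The main sample and the pilot sample each consist of $n$ iid draws from $P$. The two samples and $\hat q$ are mutually independent.

**Assumption A2.** $P$ belongs to the following class $\mathcal P$. The variable $Y$ is continuously distributed. On the set where $x\in[-1,1]^d$ and $|y-\xi|\le1$:

- $f_X\ge1/M$ and $\partial_yF\ge1/M$;
- the partial derivatives of $f_X$ and $F$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$;
- those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

**Assumption A3.** $b\asymp n^{-\beta}$ with $0<\beta<1/(4+d)$. The kernel $K$ is even, $C^4$, supported on $[-1,1]^d$, and integrates to one. For some $\lambda>0$, $\int K(v)\cos(\lambda v_1)\,dv=0$. The function $G$ is the $C^1$ CDF of a symmetric distribution on $[-1,1]$.

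**Assumption A4.** There is a constant $M_1$ such that, for every $P\in\mathcal P$, the following holds with probability at least $1-M_1/n$. The error $|\hat q(0)-\xi|$ is at most $M_1b^2$, and $\hat q$ is $C^1$ with $|\nabla\hat q|\le M_1$ on $[-1/M_1,1/M_1]^d$.

**Assumption A5.** Each $\gamma(x)$ is a measurable function of the pilot sample and $\hat q$, with values in $[1/M,M]$.

*Remark (assumptions).* The range of $\beta$ in A3 is the range in which both the pilot's bias and its variance vanish. The cosine condition is used only in the lower bound. It holds for $K(v)\propto\prod_j(1-v_j^2)_+^5$, whose Fourier transform vanishes at the zeros of a Bessel function. Appendix B builds an estimator satisfying A4 from a third sample. Assumption A5 covers the two-sided constant of Goldman and Kaplan (2017, §4.3). It also covers that of Kaplan (2012, §4.2) if the density estimate there is truncated above and below.

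We first record the coverage at a fixed bandwidth. Define the bias and the loss by
$$\delta_h=P(Y\le\xi\mid X\in C_h)-p,\qquad \mathcal L(h)=\min\{1,\,nh^d\delta_h^2\}.$$

**Lemma 2.** *Under A1 and A2, for every nonrandom $h\in(0,1]$ we have $|\delta_h|\le C(|D|h^2+h^s)$ and*
$$c\,\mathcal L(h)-\frac{C}{nh^d}\ \le\ -\mathrm{CPE}(h)\ \le\ C\,\mathcal L(h)+\frac C{nh^d}.$$

Next we describe the pilot. Put
$$\eta=(nb^d)^{-1/2},\qquad \sigma=\eta/b^2,\qquad \rho=\max\{1,\ b^s/\eta\}.$$
Both $\eta$ and $\sigma$ tend to zero. The pilot's standard error has order $\sigma$, and $\rho$ measures how far its bias can exceed that order. Let $Z(v)=\hat D(bv)/\sigma$ be the standardized pilot, and let $e_1$ be the first coordinate vector.

**Lemma 3.** *Under A1–A4, condition on a $\hat q$ satisfying the bounds in A4, and let $\mu=EZ(0)$. The following hold for large $n$, uniformly over such $\hat q$ and over $\mathcal P$.*

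*(i) $|\sigma\mu-D|\le Cb^{s-2}$ and $c\le\operatorname{Var}Z(0)\le C$.*

*(ii) For each fixed $A\ge1$, $E\sup_{\|x\|\le Ab}|\hat D(x)-D|\to0$.*

*(iii) For $v\in(0,1]$, $\omega_0\in[\eta,1]$, and $\omega_1\ge\eta$,*
$$P\big(|Z(0)|\le\omega_0\big)\le\frac{C\omega_0}{1+\mu^2},\qquad P\Big(|Z(0)|\le\omega_0,\ \frac{|Z(ve_1)-Z(0)|}{v}\le\omega_1\Big)\le\frac{C\omega_0\omega_1}{1+\mu^2}.$$

## 4 CPE with and without the check

### 4.1 Worst-case rate

Define
$$\tau=\min\Big\{\max\big(g/b,\ \eta^{1/(3+d)}\big),\ \rho^{-2/(4+d)}\Big\},\qquad R_n=\min\{1,\ \rho^2\eta\,\tau^2\}.\tag{4}$$

**Theorem 4.** *Under A1–A5, for all large $n$ and every $g\in[0,\infty]$,*
$$\sup_{P\in\mathcal P}|\mathrm{CPE}(h^*)|\le C(r_n+R_n),\qquad \sup_{P\in\mathcal P}\{-\mathrm{CPE}(h^*)\}\ge cR_n-Cr_n .$$
*Hence the worst-case error is $O(r_n)$ if and only if $R_n=O(r_n)$. If $R_n/r_n\to\infty$, it has exact order $R_n$, and that order is attained by under-coverage.*

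Say that the procedure *retains the rate* if $\sup_{\mathcal P}|\mathrm{CPE}(h^*)|=O(r_n)$.

**Corollary 5.** *Under A1–A5, the following hold.*

*(i) Without the check ($g=\infty$), the order of $R_n$ is smallest at $\beta=1/(2s+d)$, where $R_n\asymp n^{-s/(2s+d)}$. Some $\beta$ retains the rate if and only if $s(d-2)\ge2d$.*

*(ii) With the check on a dense grid ($g=0$), the order of $R_n$ is smallest at the same $\beta$, where*
$$R_n\asymp n^{-\frac{s}{2s+d}\cdot\frac{5+d}{3+d}}.$$
*Some pair $(\beta,g)$ retains the rate if and only if $s\ge2+4/(d^2+3d-2)$.*

*(iii) For $d=1$, the rate $n^{-2/3}$ is retained if and only if $s=4$, $\beta=1/9$, and $g=O(n^{-2/9})$. For $s=4$ and $\beta=1/9$,*
$$R_n\asymp\max\big\{n^{-2/3},\ \min(n^{-4/9},\ g^2n^{-2/9})\big\}.$$

The table shows the least $s\in(2,4]$ at which the rate can be retained.

| $d$ | $r_n$ | without the check | with the check |
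|---|---|---|---|
| 1 | $n^{-2/3}$ | none | $4$ |
| 2 | $n^{-1/2}$ | none | $5/2$ |
| 3 | $n^{-2/5}$ | none | $9/4$ |
| 4 | $n^{-1/3}$ | $4$ | $28/13$ |
| 5 | $n^{-2/7}$ | $10/3$ | $40/19$ |

#### Discussion: origin of the rate

The following is intuition for (4), taking $\rho\asymp1$ and $|D|\asymp\sigma$. A bandwidth $h=tb$ with $t\le1$ loses about $t^{4+d}$ of coverage. The plug-in rule selects a bandwidth this large when $|Z(0)|$ is below about $\eta t^{-(2+d)}$, and the probability of that event has the same order. Bandwidths near $tb$ therefore contribute about $\eta t^2$ to under-coverage. This increases with $t$, so without the check the main contribution comes from rare windows as wide as the pilot's.

With the check, a bandwidth $tb$ also requires the slope of $Z$ to be below about $\eta t^{-(3+d)}$, provided the window contains other grid points. This becomes restrictive once $t$ exceeds both $\eta^{1/(3+d)}$ and $g/b$. The contributions then stop growing, at $t\asymp\tau$.

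#### Discussion: more smoothness

For $d\le2$, extra smoothness and higher-order pilot kernels do not rescue the unchecked rule. Assumption A3 allows $K$ to have any order. The proof of Theorem 4 gives under-coverage of at least $c\eta-Cr_n$ along a sequence of distributions whose quantile functions are quadratic. Since $b\to0$, this is of larger order than $n^{-1/2}$ when $d\le 2$. For comparison, $n^{-1/2}$ is the rate that Kaplan (2012, §4.1) computes for the normal approximation under infinite smoothness.

#### Discussion: the role of pilot noise

The original motivation for the check is that neighboring points share information about derivatives. That alone cannot give uniform validity. Let $X$ be uniform on $[-1,1]^d$, and let $Y-X_1$ be independent of $X$ with a continuous CDF equal to $p+ay+ay^4/64$ on $[-2,2]$. This distribution is in $\mathcal P$, with $Q(x)=x_1$ and $D(x)=0$ throughout the support.

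If the true $D(x)$ replaces $\hat D(x)$ in (2), then $h^*=1$ for every grid. But $\delta_1=(a/64)E[X_1^4\mid X\in C_1]>0$, so both endpoints converge to a value other than $\xi$, and coverage tends to zero. Theorem 4 applies to the feasible rule at this same distribution. What protects that rule is the sampling noise quantified in Lemma 3(iii).

### 4.2 Failure at a fixed distribution

The loss without the check does not require distributions that change with $n$. It occurs at any zero of $D$ where the next bias term does not also vanish.

**Proposition 6.** *Assume A1–A5 with $s=4$, $d\le3$, $\beta=1/(8+d)$, and $g\ge b$. Fix $P\in\mathcal P$ with $D=0$ and $\liminf_{h\to0}|\delta_h|/h^4>0$. Then*
$$-\mathrm{CPE}(h^*)\asymp n^{-4/(8+d)}.$$

The distribution in the preceding discussion is an example. The condition $g\ge b$ eventually holds for any fixed spacing $g>0$. Thus a check run on a grid that is not refined as $n$ grows leaves the order of the error unchanged.

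## 5 Two rules that need less smoothness

Corollary 5 leaves a range of $s$ just above 2 in which the check is insufficient. With slope one in (3), the check consults only points inside the proposed window, where the pilot's errors are almost perfectly correlated. A flatter slope lets it consult points a full pilot bandwidth away. With $h_0=n^{-1/(2+d)}$, define
$$h^{F}=\inf_{x\in\mathcal G}\Big\{\hat h(x)+\frac{h_0}{b}\|x\|\Big\}.$$
For comparison, let $h^{R}$ be (2) at $x=0$ with $|\hat D(0)|+\sigma$ in place of $|\hat D(0)|$. This adapts the regularization of Imbens and Kalyanaraman (2012).

**Proposition 7.** *Assume A1–A5.*

*(i) If $\beta\ge1/(2s+d)$ and $g\le b$, then $h^F$ and $h^R$ both give $\sup_{\mathcal P}|\mathrm{CPE}|=O(r_n)$, for every $s\in(2,4]$ and every $d$.*

*(ii) If $\gamma$ is constant and $P\in\mathcal P$ is fixed with $D\ne0$, then $h^*/h_0$, $h^F/h_0$, and $h^R/h_0$ all converge in probability to $(\gamma/|D|)^{1/(2+d)}$.*

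By part (ii), none of the three safeguards changes the bandwidth to first order where the plug-in formula already works. Capping the bandwidth at a fixed multiple of $h_0$ would not have this property when $|D|$ is small.

## 6 Conclusion

With an independent kernel pilot, the reality check can change the order of the IDEAL interval's worst-case coverage error. Within the range $2<s\le4$, it lowers the smoothness needed for the rate $n^{-2/(2+d)}$ in every dimension. With one covariate and $s=4$, it is exactly strong enough to improve $n^{-4/9}$ to $n^{-2/3}$, given the right pilot rate and a fine enough grid. A flatter check or a regularized denominator retains the rate throughout this smoothness range.

These are results about orders, and we have not evaluated the constants. When the pilot and the interval share observations, their dependence introduces a further error that is not analyzed here.

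## A Lemma 1 and Lemma 2 proofs

### Lemma 1

Bounded $N$ is covered by enlarging $C$, so take $N$ large. Write $\pi=H(\xi)$, which lies in $[1/M,1-1/M]$ by the density bound. Let $S=\#\{i:Y_i\le\xi\}$, and let $P_\pi$ and $E_\pi$ refer to its $\mathrm{Bin}(N,\pi)$ law.

The function $\Psi$ is decreasing, and $\Psi(j)=P_p(S\ge j)$ at integers. By the central limit theorem, $r_\ell$ and $r_h$ are $Np+O(\sqrt N)$, and $r_h-r_\ell\to\infty$.

*Step 1: replacing interpolation by randomization.* As in Beran and Hall (1993), we compare spacings with exponential variables. Let $r=j+\epsilon$ be either index. Then $Y(r)\le\xi$ if $S>j$, and $Y(r)>\xi$ if $S<j$. Given $S=j$, the gaps $B_1=\xi-Y_{N:j}$ and $B_2=Y_{N:j+1}-\xi$ are independent, and $Y(r)\le\xi$ exactly when $\epsilon B_2\le(1-\epsilon)B_1$. Their hazard rates at $y$ are
$$\frac{jH'(\xi-y)}{H(\xi-y)}\qquad\text{and}\qquad\frac{(N-j)H'(\xi+y)}{1-H(\xi+y)}.$$
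For $0\le y\le N^{-1/2}$, both are within a factor $e^{\vartheta}$ of $NH'(\xi)$, where $\vartheta=C(N^{-1/2}+|\delta|)$. In particular, each gap exceeds $N^{-1/2}$ with probability at most $e^{-c\sqrt N}$.

Let $E_1$ and $E_2$ be the cumulative hazards evaluated at $B_1$ and $B_2$. They are independent standard exponentials. When both gaps are at most $N^{-1/2}$,
$$|\log(B_1/B_2)-\log(E_1/E_2)|\le2\vartheta .$$
The variable $\log(E_1/E_2)$ has a bounded density, and $P(\epsilon E_2\le(1-\epsilon)E_1)=1-\epsilon$. Hence $P(Y(r)\le\xi\mid S=j)=1-\epsilon+O(\vartheta)$, and the same holds with strict inequality. Since $P_\pi(S=j)\le CN^{-1/2}$,
$$P(\xi\in I)=E_\pi\varphi(S)+O(N^{-1}+N^{-1/2}|\delta|).\tag{5}$$
Here $\varphi$ equals $1-\epsilon_\ell$ at $j_\ell$, equals $\epsilon_h$ at $j_h$, equals one between them, and is zero elsewhere.

*Step 2: the case $\pi=p$.* The beta laws defining $\Psi$ form an exponential family in $r$, whose sufficient statistic is the logit. Therefore $|\Psi''(r)|$ is at most the variance of that statistic. This variance is $\psi_1(r)+\psi_1(N+1-r)$, with $\psi_1$ the trigamma function, and it is $O(N^{-1})$ near either index.

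Linear interpolation of $\Psi$ between integers thus has error $O(N^{-1})$. So the $P_p$-masses $\alpha_-$ and $\alpha_+$ that $\varphi$ excludes on the left and right are each $\alpha/2+O(N^{-1})$.

*Step 3: change of measure.* Let $q_N$ and $\Lambda_N$ be the quantile function and cumulant generating function of $(S-Np)/\sqrt{Np(1-p)}$ under $P_p$. Put
$$\theta=\sqrt{Np(1-p)}\,(\operatorname{logit}\pi-\operatorname{logit}p),$$
so that $|\theta|\asymp\sqrt N|\delta|$. The binomial likelihood ratio gives
$$E_\pi\varphi(S)=e^{-\Lambda_N(\theta)}\int_{\alpha_-}^{1-\alpha_+}e^{\theta q_N(w)}\,dw.\tag{6}$$
By the Berry–Esseen theorem, $q_N=\Phi^{-1}+O(N^{-1/2})$ uniformly on the range of integration, where $\Phi$ is the standard normal CDF. Because $\pi$ stays in a compact subset of $(0,1)$, we have $\Lambda_N(\theta)\ge c\theta^2$ and $\Lambda_N(\theta)=\theta^2/2+O(|\theta|^3N^{-1/2})$.

Thus (6) is at most $e^{C|\theta|-c\theta^2}$. Choose a constant $\Theta\ge1$ so that this is below $(1-\alpha)/2$ whenever $|\theta|>\Theta$. For such $\theta$ we have $\min\{1,N\delta^2\}\asymp1$, and the lemma follows from (5).

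For $|\theta|\le\Theta$, put $z=\Phi^{-1}(1-\alpha/2)$. Equations (5) and (6) give
$$P(\xi\in I)=\Phi(z-\theta)-\Phi(-z-\theta)+O(N^{-1}+|\theta|N^{-1/2}).$$
On this range, the normal probability falls short of $1-\alpha$ by an amount between $c\theta^2$ and $C\theta^2$. Finally, $|\theta|N^{-1/2}\le c'\theta^2+1/(4c'N)$ for every $c'>0$. Taking $c'$ small proves both inequalities. ∎

### Lemma 2

Let $P_h=P(X\in C_h)$, so $P_h\asymp h^d$ and $\delta_h=P_h^{-1}\int_{C_h}u(x;\xi)\,dx$. Expand $u(\cdot;\xi)$ at zero to degree $\lceil s\rceil-1\le3$. The constant term is zero. The odd terms and the mixed quadratic terms integrate to zero by symmetry. The remaining quadratic terms give a multiple of $Dh^{d+2}$, and the remainder gives $O(h^{d+s})$. This proves the bias bound.

Given the local sample size $N\sim\mathrm{Bin}(n,P_h)$, the local outcomes are iid with a CDF satisfying Lemma 1. We average that lemma over $N$. We have $E(N+1)^{-1}\le(nP_h)^{-1}$, and Jensen's inequality gives $E\min\{1,N\delta_h^2\}\le C\mathcal L(h)$.

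If $nP_h\ge8$, Chebyshev's inequality gives $P(N\ge nP_h/2)\ge1/2$, so $E\min\{1,N\delta_h^2\}\ge c\mathcal L(h)$. If $nP_h<8$, the lower bound holds after enlarging $C$. ∎

## B Pilot calculations

### Standard tools

We use four inequalities. Their constants depend only on the dimension and, where it appears, on $j$.

- **Esseen (1966).** If $V\in\mathbb R^m$ has characteristic function $\phi$, then for $r>0$,
$$\sup_xP(V\in x+[-r,r]^m)\le Cr^m\int_{[-1/r,1/r]^m}|\phi|.$$
- **Berry–Esseen (Bentkus, 2003).** Let $V_1,\dots,V_n$ be iid and centered, and let their sum have identity covariance. On every convex set, the law of the sum differs from the standard normal law by at most $CnE|V_1|^3$.
- **Rosenthal (1970).** For independent centered $V_i$ and $j\ge2$,
$$E\Big|\sum V_i\Big|^j\le C\Big[\Big(\sum E|V_i|^2\Big)^{j/2}+\sum E|V_i|^j\Big].$$
- **Morrey (Evans, 2010, §5.6).** If $f$ is $C^1$ on $[-t,t]^d$ and $j>d$, then
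$$\sup_{[-t,t]^d}|f-f(0)|^j\le Ct^{j-d}\int_{[-t,t]^d}|\nabla f|^j .$$

### Lemma 3

Write $L=\Delta K$, $W_i=X_i'/b$, and $\psi_i(v)=G([\hat q(bv)-Y_i']/b)-p$. Then
$$Z(v)=\eta\sum_{i=1}^nL(W_i-v)\,\psi_i(v).$$
For $v$ in a fixed cube, the terms of the sum and their gradients in $v$ are bounded. They vanish unless $W_i$ lies in another fixed cube, an event of probability $O(b^d)$.

For a large constant $C_0$, let $\mathcal E_i=\{|Y_i'-\xi|>C_0b\}$. On $\mathcal E_i$, the function $\psi_i$ is constant on $[-1,1]^d$ and equals $-p$ or $1-p$. For $W_i\in[-2,2]^d$, the conditional probability of $\mathcal E_i^c$ given $W_i$ is $O(b)$.

We will use the following consequence several times. Suppose a bounded random vector $V_i$ vanishes unless $W_i\in[-2,2]^d$, and equals $\mathbf f(W_i)\psi_i(0)$ on $\mathcal E_i$. Suppose also that the Gram matrix $\int\mathbf f\mathbf f^\top$ has smallest eigenvalue at least $c$. For unit vectors $\theta$, restricting to $\mathcal E_i$ gives $E(\theta^\top V_i)^2\ge cb^d$, while $(E\theta^\top V_i)^2=O(b^{2d})$. Therefore
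$$\text{all eigenvalues of }\operatorname{Cov}(V_i)\text{ have exact order }b^d.\tag{7}$$

*Part (i).* Integration by parts gives
$$E\hat D(x)=\iint K(w)\,\Delta u\big(x+bw;\ \hat q(x)-by\big)\,dw\,dG(y).\tag{8}$$
The function $\Delta u$ has Hölder smoothness $s-2\le2$ jointly in its arguments. Since $K$ and $G$ are symmetric,
$$E\hat D(0)=\Delta u(0;\hat q(0))+O(b^{s-2}).$$
Replacing $\hat q(0)$ by $\xi$ costs $O(b^{2\min\{1,s-2\}})=O(b^{s-2})$. The variance claim follows from (7) with $\mathbf f=L$. Here $L\ne0$, because a compactly supported harmonic function is zero.

*Part (ii).* By (8), $E\hat D(x)-D\to0$ uniformly over $\|x\|\le Ab$. Let $Z^\circ=Z-EZ$. Rosenthal's inequality gives $E|\nabla Z^\circ(v)|^j\le C(1+\eta^{j-2})$ on $[-A,A]^d$. Morrey's inequality and part (i) then give $E\sup_{[-A,A]^d}|Z^\circ|=O(1)$. Multiplying by $\sigma\to0$ proves the claim.

*Part (iii).* The pair $(Z(0),[Z(ve_1)-Z(0)]/v)$ equals $\eta\sum_iV_i$, with $V_i$ bounded uniformly in $v$. On $\mathcal E_i$ it has the form required for (7), with
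$$\mathbf f=(L,L_v),\qquad L_v=\frac{L(\cdot-ve_1)-L}{v}.$$
Set $L_0=-\partial_1L$. The Gram matrix is then continuous in $v\in[0,1]$. It is also nonsingular. Indeed, the Fourier transform of $L$ is nonzero almost everywhere, and that of $L_v$ equals it times a nonconstant multiplier. By compactness, (7) holds uniformly in $v$.

Let $V_1^*$ be an independent copy of $V_1$. For $|\theta|\le c/\eta$, the bound $\cos x\le1-x^2/3$ on $[-1,1]$ gives
$$|Ee^{i\eta\theta^\top V_1}|^2=E\cos\big(\eta\theta^\top(V_1-V_1^*)\big)\le1-c|\theta|^2/n .$$
Split the centered sum into independent parts $S_1$ and $S_2$, each with at least $n/3$ terms. Each has characteristic function bounded by $e^{-c|\theta|^2}$ on this range.

By Esseen's inequality with $r$ a large multiple of $\eta$, each $S_j$ puts mass at most $C\eta^2$ on any square of side $\eta$. By covering, it puts mass at most $C\omega_0\omega_1$ on any translate of $[-\omega_0,\omega_0]\times[-\omega_1,\omega_1]$. This proves the second inequality when $|\mu|<2$.

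If $|\mu|\ge2$, then $|Z(0)|\le1$ forces the first coordinate of $S_1$ or $S_2$ to be at least $|\mu|/4$ in absolute value. Each of these events has probability at most $C/\mu^2$, by Chebyshev's inequality. Condition on that part of the sum and apply the rectangle bound to the other part. This gives $C\omega_0\omega_1/\mu^2$.

The same argument in one dimension proves the first inequality. ∎

### An estimator satisfying A4

Take a third sample of size $n$. For $j\in\mathbb Z^d$, let $\hat\xi_j$ be the sample $p$-quantile of the outcomes with covariates in $bj+[-b,b]^d$, or zero if there are none. Set
$$\hat q(x)=\sum_j\chi(x/b-j)\,\hat\xi_j,\qquad \chi(v)=\prod_{l=1}^d\cos^2(\pi v_l/2)\,1\{|v_l|\le1\}.$$

By A2, on a fixed neighborhood of zero, $Q$ is Lipschitz and within $1/2$ of $\xi$. For nodes $bj$ in that neighborhood, the expansion used for Lemma 2 shows that the local CDF at $Q(bj)$ is $p+O(b^2)$. Its slope is at least $1/M$. Hoeffding's inequality and a binomial tail bound for the local sample size therefore give
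$$P\big(|\hat\xi_j-Q(bj)|>Cb^2\big)\le C\exp(-cnb^{d+4}).$$
Since $nb^{d+4}$ grows as a power of $n$, these bounds hold at all $O(b^{-d})$ nodes with probability $1-O(1/n)$.

On that event, $\hat q(0)=\hat\xi_0=\xi+O(b^2)$. The translates of $\chi$ sum to one, so on a smaller fixed neighborhood of zero,
$$\nabla\hat q(x)=b^{-1}\sum_j\nabla\chi(x/b-j)\,[\hat\xi_j-Q(x)]=O(1).$$

## C Proofs for Sections 4 and 5

### Reduction to the expected loss

The exceptional event in A4 contributes $O(1/n)=O(r_n)$ to CPE. We therefore condition throughout on a $\hat q$ satisfying the bounds in A4. Put
$$k=2+d,\qquad t_0=\eta^{1/k},\qquad t_1=\max\{g/b,\ \eta^{1/(k+1)}\},\qquad t_2=\rho^{-2/(k+2)}.$$
Then $\tau=\min\{t_1,t_2\}$, $t_0\le t_1$, and $t_2\le1$. Direct substitution gives
$$\frac{\hat h(bv)}{b}=\min\Big\{\frac1b,\Big(\frac{\gamma(bv)\,\eta}{|Z(v)|}\Big)^{1/k}\Big\},\qquad \eta t_0^2=r_n\sigma^{d/k},\qquad \frac{h_0}b=t_0\sigma^{1/k}.\tag{9}$$

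Let $h$ be any of $h^*$, $h^F$, and $h^R$, and let $\bar D=\sup_{\|x\|\le b}|\hat D(x)|$. Under either check, a grid point with $\|x\|>b$ carries a penalty of at least $h_0$. Thus in all three cases $h\ge ch_0(1+\bar D)^{-1/k}$.

Lemma 3(ii) gives $E\bar D\le C$, so $E(nh^d)^{-1}\le Cr_n$. Since $h$ is independent of the main sample, Lemma 2 gives
$$cE\mathcal L(h)-Cr_n\ \le\ -\mathrm{CPE}(h)\ \le\ CE\mathcal L(h)+Cr_n.\tag{10}$$
It remains to bound $E\mathcal L(h)$. Write $T=h/b$ and $Z_0=Z(0)$.

### Theorem 4: upper bound

If $\tau<t_0$, then $\tau=t_2$ and $\rho^2\eta\tau^2=\eta t_2^{-k}>1$. Hence $R_n=1$, and there is nothing to prove. Assume $\tau\ge t_0$. Then $\rho^2\eta\tau^2\le\eta\tau^{-k}\le1$, so $R_n=\rho^2\eta\tau^2$.

For $T\le1$, Lemmas 2 and 3(i) give $|\delta_h|\le Ch^2(\sigma|\mu|+b^{s-2})$. Since $nb^{d+4}\sigma^2=1$,
$$\mathcal L(h)\le C\min\{1,\ (\mu^2+\rho^2)T^{k+2}\}.\tag{11}$$
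This also holds for $T>1$, because $\rho\ge1$.

*The event $|Z_0|\ge1$.* By (9), $T^k\le M\eta/|Z_0|$. Use $\mu^2\le2Z_0^2+2(Z_0-\mu)^2$ in (11), together with $E|Z_0|\le C/\sigma$ and $\operatorname{Var}Z_0\le C$. This gives
$$E[\mathcal L(h);|Z_0|\ge1]\le C\eta t_0^2\big(E|Z_0|^{d/k}+\rho^2\big)\le C(r_n+\rho^2\eta t_0^2).\tag{12}$$
The right side is at most $C(r_n+R_n)$.

*The event $|Z_0|<1$.* Define $m(t)=(1+\mu^2)P(|Z_0|<1,\ T>t)$. The bound (11) is at most $C(1+\mu^2)\min\{1,\rho^2T^{k+2}\}$, so
$$E[\mathcal L(h);|Z_0|<1]\le C\rho^2\int_0^{t_2}t^{k+1}m(t)\,dt.\tag{13}$$
If $T>t$, then $|Z_0|\le M\eta t^{-k}$. By Lemma 3(iii),
$$m(t)\le C\eta t^{-k},\qquad 0<t\le1.\tag{14}$$

Now let $2t_1\le t\le1$. Since $g/b\le t/2$, the grid contains a point $bve_1$ with $v\in[t/4,t/2]$. If $T>t$, then (3) gives $\hat h(bve_1)/b>t/2$, and hence $|Z(ve_1)|\le2^kM\eta t^{-k}$. The divided difference in Lemma 3(iii) is then at most $C\eta t^{-k-1}$. Consequently,
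$$m(t)\le C\eta^2t^{-2k-1},\qquad 2t_1\le t\le1.\tag{15}$$

By (14), the part of (13) with $t\le\min\{2t_1,t_2\}$ is at most $C\rho^2\eta\tau^2$. There is a remaining part only if $2t_1<t_2$, in which case $\tau=t_1$. By (15) and $t_1^{k+1}\ge\eta$, it is at most
$$C\rho^2\eta^2\int_{2t_1}^\infty t^{-k}\,dt\le C\rho^2\eta^2t_1^{1-k}\le C\rho^2\eta\tau^2 .$$
Together with (10) and (12), this proves the upper bound.

### Theorem 4: lower bound

*The distribution.* Let $X$ be uniform on $[-1,1]^d$. Let $F(y;x)$ equal $p+ay+w(x)$, truncated to $[0,1]$, where
$$w(x)=c_0\big[\sigma x_1^2+b^s\{1-\cos(\lambda x_1/b)\}\big].$$
The function in brackets has Hölder norm of order $s$ bounded uniformly in $n$. For a small constant $c_0$, we therefore have $0\le w\le a$, the distribution belongs to $\mathcal P$, and $\xi=0$.

By (8) and A3, the cosine term contributes nothing to $E\hat D$. Thus $EZ(v)=2^{1-d}c_0$ for all $v\in[-1,1]^d$.

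The bias $\delta_h$ is the average of $w$ over $C_h$. The average of $1-\cos(\lambda tv_1)$ over $v\in C_1$ is continuous and positive for $t>0$. It has order $t^2$ as $t\to0$, and it tends to one as $t\to\infty$. It follows that $\delta_h\ge c(\eta+b^s)\min\{1,T\}^2$, and so
$$\mathcal L(h)\ge c\min\big\{1,\ \rho^2\min(1,T)^{k+2}\big\}.\tag{16}$$

*Probability of a wide window.* We claim that for $t\in[t_0,\min\{1,t_1\}]$,
$$P(T\ge ct)\ge c\,\omega,\qquad\text{where }\omega=\eta t^{-k}\in[\eta,1].\tag{17}$$

First suppose $t\le g/b$. The variable $Z_0$ has bounded mean and variance of exact order one. Its Berry–Esseen error is $O(nb^d\eta^3)=O(\eta)$. For a large constant $A$,
$$P(|Z_0|\le A\omega)\ge c\min\{A\omega,1\}-C\eta\ge c\omega .$$
On this event, $\hat h(0)\ge ctb$ by (9). Every other grid point has $\|x\|\ge g\ge tb$. Hence $T\ge ct$.

Now suppose $t>g/b$. Then $t\le\eta^{1/(k+1)}\le\omega$. Let $J$ be the centered version of $-\eta\sum_i\nabla L(W_i)\psi_i(0)$, and define
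$$U(v)=Z(v)-Z_0-v^\top J .$$
Because $EZ$ is constant on $[-1,1]^d$, the process $U$ is centered there. Its gradient is the centered version of
$$\eta\sum_i\big[\nabla L(W_i)\psi_i(0)-\nabla L(W_i-v)\psi_i(v)+L(W_i-v)\nabla\psi_i(v)\big].$$
For $v\in[-t,t]^d$, each bracket is bounded and is $O(t)$ on $\mathcal E_i$. Its second moment is therefore at most $Cb^d(t^2+b)$. The inequalities of Rosenthal, Morrey, and Markov give
$$P\Big(\sup_{[-t,t]^d}|U|>t\Big)\le C\big[(t^2+b)^{j/2}+\eta^{j-2}\big]=O(\eta)$$
for a large fixed $j$, because $t$ and $b$ are bounded by negative powers of $n$.

The functions $L,\partial_1L,\dots,\partial_dL$ are linearly independent, as their Fourier transforms show. By (7), the covariance matrix of $(Z_0,J)$ has eigenvalues of exact order one. The multivariate Berry–Esseen inequality gives
$$P(|Z_0|\le\omega,\ |J|\le1)\ge c\omega-C\eta .$$
Here $\eta=o(\omega)$ uniformly in $t$. So with probability at least $c\omega$, we have $|Z|\le\omega+Ct\le C\omega$ throughout $[-t,t]^d$.

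On that event, (9) gives $\hat h(x)\ge ctb$ for all $\|x\|\le tb$. All other points carry a penalty above $tb$. Again $T\ge ct$, which proves (17).

*Conclusion.* If $\tau\ge t_0$, take $t=\tau$ in (17). Since $\rho^2\tau^{k+2}\le1$, (16) gives
$$E\mathcal L(h^*)\ge c\,\eta\tau^{-k}\rho^2\tau^{k+2}=cR_n .$$
If $\tau<t_0$, take $t=t_0$. Then $\omega=1$ and $\rho^2t_0^{k+2}>1$, so $E\mathcal L(h^*)\ge c=cR_n$. In either case, (10) finishes the proof. ∎

For the discussion of smoothness in §4.1, drop the cosine term from $w$. The quantile function is then quadratic, and (16) holds with $\rho$ replaced by one. For $g=\infty$, taking $t=1$ in (17) gives under-coverage of at least $c\eta-Cr_n$.

### Corollary 5

The quantity $R_n$ is nondecreasing in $g$. At the two extremes it equals
$$\min\{1,\ \rho^{(4+2d)/(4+d)}\eta\}\quad(g=\infty),\qquad \min\{1,\ \rho^{(4+2d)/(4+d)}\eta,\ \rho^2\eta^{(5+d)/(3+d)}\}\quad(g=0).$$
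Put $\beta_*=1/(2s+d)$ and $\eta_*=n^{-s/(2s+d)}$. At $\beta=\beta_*$, we have $\rho\asymp1$ and $\eta\asymp\eta_*$, which gives the stated orders.

If $\beta>\beta_*$, then $\rho=1$ eventually, and $\eta$ exceeds $\eta_*$ by a power of $n$. If $\beta<\beta_*$, then $\rho\eta=b^s$ exceeds $\eta_*$ by a power of $n$. In both products above, the exponent of $\rho$ is larger than that of $\eta$. So at either extreme of $g$, any $\beta\ne\beta_*$ increases $R_n$ by a power of $n$.

Comparing exponents with that of $r_n$ gives
$$\frac s{2s+d}\ge\frac2{2+d}\iff s(d-2)\ge2d,$$
$$\frac{s(5+d)}{(2s+d)(3+d)}\ge\frac2{2+d}\iff s\ge2+\frac4{d^2+3d-2}.$$
With Theorem 4, this proves (i) and (ii).

For $d=1$, the last inequality holds only at $s=4$, and then with equality. This forces $\beta=1/9$. Substituting $b\asymp n^{-1/9}$ and $\eta\asymp n^{-4/9}$ in (4) proves (iii). ∎

### Proposition 6

Here $\rho\asymp1$, $R_n\asymp\eta\asymp n^{-4/(8+d)}$, and $r_n=o(\eta)$. Theorem 4 gives the upper bound.

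Since $D=0$ and $\sigma\asymp b^2$, Lemma 3(i) gives $|\mu|\le C$. By the Berry–Esseen inequality, $P(A\eta\le Z_0\le2A\eta)\ge c\eta$ for a large constant $A\ge M$. On this event, (9) gives $cb\le\hat h(0)\le b\le g$, so $h^*=\hat h(0)$.

The assumption on $\delta_h$ then gives $\mathcal L(h^*)\ge c\min\{1,nb^{d+8}\}\ge c$ on this event, for large $n$. Now apply (10). ∎

### Proposition 7

*Part (i).* Here $\rho=O(1)$, and $\eta t_0^2\le r_n$ for large $n$ by (9).

For $h^R$, we have $T^k\le M\eta/(1+|Z_0|)$. The calculation in (12) therefore applies on the whole sample space, and it gives $E\mathcal L(h^R)=O(r_n)$.

For $h^F$, the bounds (12)–(14) still hold, since they use only $h\le\hat h(0)$. Because $g\le b$, the grid contains a point $bve_1$ with $v\in[1/2,1]$. By (9), $T\le\hat h(bve_1)/b+t_0$.

Thus for $t\in[2t_0,1]$, the event $T>t$ forces both $|Z_0|$ and $|Z(ve_1)|$ to be at most $C\eta t^{-k}$. Lemma 3(iii) gives $m(t)\le C\eta^2t^{-2k}$. Since $k\ge3$, (13) is at most
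$$C\eta t_0^2+C\eta^2\int_{2t_0}^\infty t^{1-k}\,dt\le C\eta t_0^2\le Cr_n .$$
Now apply (10).

*Part (ii).* Put $h_\infty=(\gamma/|D|)^{1/k}$ and fix $A>\max\{1,h_\infty\}$. By Lemma 3(ii), $\hat h(x)/h_0\to h_\infty$ in probability, uniformly over $\|x\|\le Ab$. Under either check, points outside this set carry a penalty of at least $Ah_0$, while the origin carries none. This proves the claim for $h^*$ and $h^F$. The claim for $h^R$ follows because $\sigma\to0$. ∎
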